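# SHARP CROSS-EPOCH AMPLIFICATION UNDER REGULAR CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Replacing a training example perturbs one update in every epoch. Anonymous (2027) showed that, after $E$ reshuffled epochs, the energy of the combined response is at most $E$ times the sum of the single-visit energies. We determine when this factor can be reduced, and by how much. For smooth convex losses with Hessian regularity of order $\nu$, the energy in the terminal curvature metric is at most a constant times $E\Lambda$ times the peak Euclidean single-visit energy. Here $\Lambda$ has order $\tau^{-\nu/(1+\nu)}+\delta^{2\nu/(2+\nu)}$, where $\tau$ is the accumulated step size and $\delta$ bounds the motion within an epoch. The bound holds for every data order and dimension, without strong convexity, and both terms are sharp. With Lipschitz Hessians, the factor $E$ becomes $E^{1/2}$ for full batches and $E^{5/7}$ for reshuffling at the best step size. The bound extends to complete replacements. For arbitrary nonconvex losses, we also prove an inequality summed over stopping epochs whose optimal constant is the $E$th harmonic number. In that inequality, only expanding directions carry a linear epoch weight.

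## 1 INTRODUCTION

Training data attribution asks how a trained model depends on one example. Unrolled differentiation answers by carrying the effect of each visit to that example through all later updates (Hara et al., 2019). With several epochs, the size of the answer depends on how these contributions combine.

Anonymous (2027) measures the combined effect by the finite-horizon stability dimension (FHSD) $D_T(M)$, the mean squared response in a metric $M\succeq0$. Their Theorem 2 expands FHSD over pairs of visits. Their Proposition 3 concludes that, for $E$ reshuffled epochs,
$$D_T(M)\le E\,D_T^{\rm diag}(M),\tag{1}$$
where $D_T^{\rm diag}$ adds the single-visit energies. A scalar system attains equality, so an improvement must use more information about training.

We use the fact that the curvature which measures a response also damps it. An old visit can have large terminal energy only if that curvature appeared recently. The Hessian changes only when the iterate moves, and we show that reshuffled training moves slowly near its end.

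Our contributions are the following.

- We strengthen (1) to $D_T(M)\le E\min\{D_T^{\rm diag}(M),\,C\Lambda D_*\}$ for convex losses with regular Hessians. Here $M$ is normalized by the terminal curvature, $D_*$ is the peak Euclidean single-visit energy, and $\Lambda\le 1$ is explicit (Theorem 1). The estimate also covers complete retraining (Corollary 3).
- We prove a matching lower bound in dimension four. It determines the worst-case ratio $D_T/D_T^{\rm diag}$ in the curvature metric up to constants (Theorem 2).
- Without convexity or quantitative regularity, we prove a logarithmic bound summed over stopping epochs, with the exact constant (Theorem 4).

## 2 RELATED WORK

**Stability under data reuse.** The closest result is (1). For smooth convex losses, the nonexpansiveness argument of Hardt et al. (2016) bounds the squared effect of a replacement by order $\tau^2/n^2$. The on-average bounds of Lei & Ying (2020) contain the related factor $1+T/n$. Vary et al. (2026) obtain weighted-norm bounds for multipass SGD with replacement from strict contraction, using spectral alignment in the curvature norm. Kharel et al. (2026) treat nondegenerate local minimizers. Our bounds concern a finite iterate and allow singular, noncommuting Hessians.

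**Convergence of shuffling methods.** Mishchenko et al. (2020) analyze reshuffling through the deviation accumulated inside an epoch, and our comparison with gradient descent follows that idea. Liu (2026) and Chen & Zhang (2026) study larger steps, the latter for the last iterate. These works bound optimization error. We need to bound displacement over every late time window (Lemma 5). That lemma adapts the decreasing speed of convex gradient flows (Brézis, 1973).

**Frozen curvature.** SOURCE freezes Hessians on segments (Bae et al., 2024), and PathGram uses a terminal eigenspace (Anonymous, 2027). Deng et al. (2026) examine the error sources of trajectory-based attribution. Freezing coefficients is also a classical proof method for time-dependent parabolic equations (Tanabe, 1960; Haak & Ouhabaz, 2015), and Lemma 6 is a discrete application of it. That theory assumes regularity in time, which we derive from the optimizer.

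## 3 PROBLEM SETUP

### 3.1 Visit contributions

Let $F(w)=n^{-1}\sum_i\ell(w,z_i)$ with $C^2$ losses on $\mathbb R^p$. Any weight decay is included in $\ell$. Each of $E$ epochs partitions the data into $m$ equal batches, in any order, so $T=mE$. With $f_t$ the mean loss on batch $B_t$,
$$w_{t+1}=w_t-\eta\nabla f_t(w_t),\qquad h=m\eta,\qquad \tau=\eta T=hE.$$
Write $G_t=\nabla^2f_t(w_t)$ and $\Phi_{t,s}=(I-\eta G_{t-1})\cdots(I-\eta G_s)$. The epoch propagator, mean epoch Hessian and terminal training Hessian are
$$\Pi_e=\Phi_{(e+1)m,em},\qquad \bar G_e=\frac1m\sum_{t=em}^{(e+1)m-1}G_t,\qquad H=\nabla^2F(w_T).$$

A candidate replaces $z_i$ by $z_i'$ and has forcing $\zeta_t=\nabla\ell(w_t,z_i')-\nabla\ell(w_t,z_i)$. Let $s_j$ be its visit time in epoch $j\in\{1,\dots,E\}$. At the end of epoch $e\ge j$, that visit contributes
$$u_{j,e}=-h\,\Phi_{em,s_j+1}\zeta_{s_j}$$
to $n$ times the replacement derivative. With $\|u\|_M^2=u^\top Mu$, define
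$$D_{em}(M)=\mathbb E\Big\|\sum_{j\le e}u_{j,e}\Big\|_M^2,\qquad D_{em}^{\rm diag}(M)=\sum_{j\le e}\mathbb E\|u_{j,e}\|_M^2,\qquad D_*=\max_{e\le E}D_{em}^{\rm diag}(I).$$
The first two quantities are those of Anonymous (2027). As there, the schedule is fixed, expectations are over candidates, and the forcing has finite second moments. The quantity $D_*$ contains no cross-epoch terms.

### 3.2 Regular curvature

Fix $\nu>0$ and put $\alpha=\min\{1,\nu\}$ and $\beta=\max\{1,\nu\}$. The terminal bounds use three assumptions.

- **(A1)** Every training loss satisfies $0\preceq\nabla^2\ell\preceq I$, and $\eta\le1$.
- **(A2)** $F$ has a minimizer within distance $R$ of $w_0$, and $\|\nabla f_t(w_t)\|\le\sigma$ along the run, where $R,\sigma\ge1$.
- **(A3)** For every training example $z$ and unit vector $a$, the function $q(w)=a^\top\nabla^2\ell(w,z)a$ satisfies $|q(w)^{1/\beta}-q(w')^{1/\beta}|\le\|w-w'\|^\alpha$.

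Rescaling the loss and the parameters normalizes the constants in (A1) and (A3) to one. Up to this rescaling, (A3) covers the following classes.

For $\nu\le1$, it is $\nu$-Hölder continuity of the Hessian.

For $1<\nu\le2$, it holds for every convex loss with a $(\nu-1)$-Hölder third derivative, by the argument of Glaeser (1963). Indeed, nonnegativity of $q$ gives $0\le q-r\|\nabla q\|+Kr^\nu$ for all $r>0$, and hence $\|\nabla q\|\le2K^{1/\nu}q^{1-1/\nu}$.

Logistic regression with bounded features has $\|\nabla q\|\le Kq$ (Bach, 2010), so it satisfies (A3) for every $\nu\ge1$.

Throughout, $c$ and $C$ denote positive constants depending only on $\nu$.

## 4 CROSS-EPOCH AMPLIFICATION

### 4.1 What replaces the epoch count?

The reduction is governed by
$$\delta=(m-1)\eta\sigma,\qquad \Lambda=\min\Big\{1,\ (R/\tau)^{\frac{\nu}{1+\nu}}+\delta^{\frac{2\nu}{2+\nu}}\Big\}.\tag{2}$$
For full batches, $\delta=0$.

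**Theorem 1 (Terminal amplification).** *Under (A1)–(A3), for every data order, every candidate law and every $0\preceq M\preceq H+\Lambda I$,*
$$D_T(M)\le E\,\min\big\{D_T^{\rm diag}(M),\ C\Lambda D_*\big\}.$$

Every metric meets the normalization after scaling. For example, the linear loss prediction with evaluation gradient $a$ satisfies $D_T(aa^\top)\le CE\Lambda D_*\,a^\top(H+\Lambda I)^{-1}a$.

The two terms of $\Lambda$ correspond to two ways of reaching new curvature. In a final window of accumulated step size $S$, descent moves the iterate by order $RS/\tau$, and the data order moves it by order $\delta\sqrt S$. Motion through distance $d$ can create curvature $d^\nu$, which damps a response once $Sd^\nu$ exceeds one. Balancing these quantities suggests (2). Appendices A.1–A.3 give the proof.

**Table 1: Order of $E\Lambda$ for fixed $R$ and $\sigma$.** Each entry bounds $D_T(H)/D_*$, for which (1) gives $E$. The first two rows are sharp for $m=1$ and $m\ge4$. The last row gives upper bounds for every $\varepsilon>0$.

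| Loss class | Full batch, fixed step | Reshuffling, $h\asymp E^{-1/3}$ | Reshuffling, best $h$ |
|---|---|---|---|
| Lipschitz Hessian | $E^{1/2}$ | $E^{7/9}$ | $E^{5/7}$ |
| Lipschitz third derivative | $E^{1/3}$ | $E^{2/3}$ | $E^{3/5}$ |
| Logistic regression | $E^{\varepsilon}$ | $E^{1/3+\varepsilon}$ | $E^{1/3+\varepsilon}$ |

The last column uses $h\asymp E^{-(2+\nu)/(4+3\nu)}$, which gives $E\Lambda\asymp E^{(4+\nu)/(4+3\nu)}$.

### 4.2 Is every term needed?

**Theorem 2 (Matching lower bound).** *Fix $\nu>0$, $R,\sigma\ge1$ and $r\ge2$. Fix $E,m,\eta$ with $h\le1\le\tau$ and either $m=1$ or $m\ge4$. There are $C^\infty$ losses in dimension at most four, a data order and a candidate law satisfying (A1)–(A3), for which $0<D_*\le rD_T^{\rm diag}(H)$ and*
$$D_T(H)\ge cE\Lambda D_*,\qquad D_T(H)\ge cE\min\{1,r\Lambda\}\,D_T^{\rm diag}(H).$$

Together, the theorems evaluate the ratio in (1) for the curvature metric. Over problems with these parameters and $D_*\le rD_T^{\rm diag}(H)$,
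$$\sup\frac{D_T(H)}{D_T^{\rm diag}(H)}\asymp E\min\{1,r\Lambda\}.$$
Amplification of order $E$ therefore requires that the terminal metric retain at most an $O(\Lambda)$ fraction of the peak single-visit energy.

### 4.3 Complete replacements

Let $w_t'$ be the run on the replaced objective $F'$, with the same initialization and order.

**Corollary 3 (Complete replacement).** *If both runs satisfy (A1)–(A3) and $\|\zeta_t\|\le Z$ for all $t$, then*
$$\langle\nabla F'(w_T')-\nabla F'(w_T),\,w_T'-w_T\rangle\le C\Lambda\,\frac{\tau^2Z^2}{n^2}.$$

By convexity, the left side bounds the whole nonlinear remainder of $F'$ between the two trained models. Nonexpansiveness gives the same estimate without $\Lambda$. For full batches, a fixed step and Lipschitz Hessians, the rate improves from $T^2/n^2$ to $T^{3/2}/n^2$.

### 4.4 Typical stopping epochs

The examples in Theorem 2 are tailored to one stopping time. The next result limits how often large amplification can occur, and it needs none of (A1)–(A3).

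Set $N_e=I-\Pi_e^\top\Pi_e$ for $e<E$ and $N_E=I$. Write $N_e=N_e^+-N_e^-$ for its positive and negative parts, which measure contraction and expansion during an epoch. Let $\mathcal H_E=\sum_{k=1}^E1/k$.

**Theorem 4 (Logarithmic amplification).** *For arbitrary $C^2$ losses, step size and data order,*
$$\sum_{e=1}^ED_{em}(N_e^+)\le\mathcal H_E\sum_{e=1}^E\Big[D_{em}^{\rm diag}(I)+e\,D_{em}^{\rm diag}(N_e^-)\Big].$$
*The constant $\mathcal H_E$ is optimal for every $E$. If $0\preceq G_t\preceq I$ along the path and $h\le1$, then*
$$\frac1E\sum_{e=1}^{E-1}D_{em}(\bar G_e)\le\frac{4\mathcal H_E}{h}\,D_*.$$

At a fixed step size, the average amplification along a convex path is thus logarithmic in $E$ for every order.

## 5 CONCLUSION

Hessian regularity reduces the cross-epoch factor from $E$ to $E\Lambda$ relative to the peak single-visit energy, and this reduction is sharp. Averaging over stopping epochs gives a logarithmic factor without regularity.

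Three questions remain open. The terminal theorem requires convexity, so only Theorem 4 applies to general networks. The $\delta$ term is attained by a particular sequence of permutations, which matches the conditional definition of FHSD, but typical random orders may do better. Finally, for $\nu>2$, assumption (A3) does not follow from bounded higher derivatives, and we do not determine the rate for those smoothness classes.

## A PROOFS

Under (A1), every $\Phi_{t,s}$ has norm at most one.

### A.1 Motion of the reshuffled path

This subsection bounds the displacement of the epoch iterates $\hat w_e=w_{em}$.

**Lemma 5 (Window displacement).** *Assume (A1), (A2) and $h\le1$. For $e,l\ge1$ with $e+l\le E$,*
$$\|\hat w_{e+l}-\hat w_e\|\le 8Rl/e+14\,\delta\sqrt{hl}.$$

*Proof.* **Comparison with gradient descent.** Let $\mathcal Ty=y-h\nabla F(y)$. For $em\le t<(e+1)m$, we have $\|w_t-\hat w_e\|\le\delta$. Fix $y$ and put $a_t=\nabla f_t(w_t)-\nabla f_t(y)$. Cocoercivity gives
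$$\langle a_t,\hat w_e-y\rangle\ge\|a_t\|^2-\delta\|a_t\|\ge\tfrac12\|a_t\|^2-\tfrac12\delta^2.$$
The batches partition the data, so $\hat w_{e+1}-\mathcal Ty=\hat w_e-y-\frac hm\sum_ta_t$. Expanding the square and using $h\le1$ yields
$$\|\hat w_{e+1}-\mathcal Ty\|^2\le\|\hat w_e-y\|^2+h\delta^2.$$
With $w^*$ the minimizer in (A2), iteration gives
$$\|\hat w_{e+k}-\mathcal T^k\hat w_e\|\le\delta\sqrt{hk},\qquad \|\hat w_e-w^*\|\le R+\delta\sqrt{he}.\tag{3}$$

**Speed of gradient descent.** Let $y_j=\mathcal T^jy_0$ and $\nabla_j=\nabla F(y_j)$. The norms $\|\nabla_j\|$ are nonincreasing because $\mathcal T$ is nonexpansive. Smooth convexity gives the decrease inequality (cf. Teboulle & Vaisbourd, 2023)
$$F(y_j)-F(y_{j+1})\ge h\langle\nabla_{j+1},\nabla_j\rangle+\tfrac12\|\nabla_j-\nabla_{j+1}\|^2\ge\tfrac h2\big(\|\nabla_j\|^2+\|\nabla_{j+1}\|^2\big).$$
For $j<k$, convexity then implies
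$$\|y_j-y_k\|^2-\|y_{j+1}-y_k\|^2\ge2h\big(F(y_j)-F(y_k)\big)-h^2\|\nabla_j\|^2\ge h^2\big(2(k-j)-1\big)\|\nabla_k\|^2.$$
Summing over $j$ gives $hk\|\nabla_k\|\le\|y_k-y_0\|$. In particular,
$$\|y_{3l}-y_{2l}\|\le hl\|\nabla_{2l}\|\le\tfrac12\|y_{2l}-y_0\|.$$

**Doubling the window.** Put $V(e,l)=\|\hat w_{e+l}-\hat w_e\|/l$. If $e\ge2l$, apply the last inequality with $y_0=\hat w_{e-2l}$ and use (3). Since $\sqrt3+\frac32\sqrt2<4$,
$$V(e,l)\le V(e-2l,2l)+4\delta\sqrt{h/l}.$$
Repeat until reaching a pair $(e',l')$ with $e'<2l'$. Each substitution preserves $e+2l$, so $l'>e/4$. The second part of (3) now gives $V(e',l')\le8R/e+4\delta\sqrt{h/l'}$. The lemma follows because $4\sum_{j\ge0}2^{-j/2}<14$. ∎

### A.2 Damping of old contributions

This subsection converts slow motion into decay in the terminal metric.

**Lemma 6 (Terminal damping).** *Under (A1)–(A3), $E\Lambda\ge c$, and for $1\le k\le E$,*
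$$\|H^{1/2}\Phi_{T,T-km}\|^2\le C\Lambda\,(E/k)^{\nu/(1+\nu)}.$$

*Proof.* Choose $c_0\in(0,1/4]$, depending only on $\nu$, so that
$$\kappa:=2^\beta(32\sqrt{c_0})^\alpha\le\alpha/504.$$
Both claims are immediate if $\Lambda\ge c_0$. Assume $\Lambda<c_0$. Then $\tau>1$ and $\delta\le\sqrt\Lambda<1/2$. Hence $h\le1$, because $h=\eta$ for $m=1$ and $h\le2\delta$ otherwise. Also
$$\Lambda\ge\tau^{-\nu/(1+\nu)}\ge1/\tau\ge1/E,$$
which proves the first claim.

Set $S=c_0/\Lambda\in(1,\tau/2]$. Fix an integer $N\ge1$ with $hN\le S$, and let $e_0=E-N\ge E/2$. For $0\le j<k\le N$, define
$$H_k=\nabla^2F(\hat w_{e_0+k}),\qquad K_k=H_k+I/S,\qquad \omega_{jk}=\Big(\frac{1+h(k-j)}S\Big)^{\alpha/2}\le\sqrt2,$$
with $H_0$ and $K_0$ defined likewise.

**Hessian comparison.** Let $s=h(k-j)$ and $(e_0+j)m\le t<(e_0+j+1)m$. By (2), $R/\tau\le\Lambda^{1+1/\nu}$ and $\delta\le\Lambda^{1/2+1/\nu}$. Lemma 5 therefore gives
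$$\|w_t-\hat w_{e_0+k}\|\le\delta+\frac{16Rs}\tau+14\delta\sqrt s\le32\sqrt{c_0}\,S^{-1/\nu}\sqrt{\frac{1+s}S}.\tag{4}$$
By concavity, (A3) remains true with $q+1/S$ in place of $q$. Since $\alpha/\nu=1/\beta$,
$$\Big|\Big(\frac{q(w_t)+1/S}{q(\hat w_{e_0+k})+1/S}\Big)^{1/\beta}-1\Big|\le(32\sqrt{c_0})^\alpha\omega_{jk}\le1.$$
Use $|(1+\epsilon)^\beta-1|\le2^\beta|\epsilon|$ for $|\epsilon|\le1$, and average over examples. This yields
$$\pm(\bar G_{e_0+j}-H_k)\preceq\kappa\omega_{jk}K_k,\qquad \pm(H_j-H_k)\preceq\kappa\omega_{jk}K_k.\tag{5}$$
In particular, $\bar G_{e_0+j}\preceq2K_k$ and $K_k\preceq2K_j$.

**One epoch.** Telescoping the product twice gives
$$\Pi_e-I+h\bar G_e=\eta^2\sum_{t<t'}G_{t'}\Phi_{t',t+1}G_t,$$
where both indices lie in the epoch and each takes at most $m-1$ values. Cauchy–Schwarz, $G_t^2\preceq G_t$ and $\sigma\ge1$ show that, for all vectors $a,b$,
$$|a^\top(\Pi_e-I+h\bar G_e)b|\le h\delta\,\|a\|_{\bar G_e}\|b\|_{\bar G_e}.$$
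Moreover, $2\delta\le2\sqrt{c_0/S}\le\kappa\omega_{jk}$. Together with (5), this gives
$$\Pi_{e_0+j}=I-hH_k-h\Delta_{jk},\qquad \|K_k^{-1/2}\Delta_{jk}K_k^{-1/2}\|\le2\kappa\omega_{jk}.\tag{6}$$

**Freezing the curvature.** Let $\|v_0\|=1$ and $v_{j+1}=\Pi_{e_0+j}v_j$. We prove by induction that
$$A_k:=\|v_k\|_{K_k}\le3(1+hk)^{-1/2}\qquad(0\le k\le N).\tag{7}$$
The case $k=0$ holds because $K_0\preceq2I$. For $k\ge1$, (6) gives
$$v_k=(I-hH_k)^kv_0-h\sum_{j<k}(I-hH_k)^{k-1-j}\Delta_{jk}v_j.$$
For $\lambda\in[0,1]$ and $hl\le S$, we have $(\lambda+1/S)(1-h\lambda)^l\le3/(1+hl)$. At $l=k-1-j$, this is at most $6/(1+h(k-j))$. Writing $b=1+hk$, we obtain
$$A_k\le\sqrt{3/b}+12\sqrt2\,\kappa S^{-\alpha/2}\sum_{j<k}h\,(1+h(k-j))^{\alpha/2-1}A_j.$$
Splitting at $j=k/2$ and comparing with integrals gives
$$\sum_{j<k}h\,(1+h(k-j))^{\alpha/2-1}(1+hj)^{-1/2}\le\Big(4+\frac{2\sqrt2}\alpha\Big)b^{(\alpha-1)/2}\le\frac7\alpha\,b^{(\alpha-1)/2}.$$
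Since $(b/S)^{\alpha/2}\le\sqrt2$, the induction hypothesis implies $\sqrt b\,A_k\le\sqrt3+504\kappa/\alpha<3$. This proves (7).

**Conclusion.** Given $1\le k\le E$, take $N=\min\{k,\lfloor S/h\rfloor\}$. Earlier epochs are nonexpansive, so (7) gives
$$\|H^{1/2}\Phi_{T,T-km}\|^2\le9\max\{(1+hk)^{-1},\ \Lambda/c_0\}.$$
Finally, $(1+hk)^{-1}\le(hk)^{-\nu/(1+\nu)}\le\Lambda(E/k)^{\nu/(1+\nu)}$. ∎

### A.3 Proofs of Theorem 1 and Corollary 3

The first term in the minimum is (1), which is Cauchy–Schwarz. The same inequality gives $D_T(\Lambda I)\le E\Lambda D_*$. It remains to bound $D_T(H)$.

For each power of two $k<E$, let $J_k=\{j\ge1:k\le E-j<2k\}$. Then
$$\sum_{j\in J_k}u_{j,E}=\Phi_{T,T-km}\sum_{j\in J_k}u_{j,E-k},\qquad \mathbb E\Big\|\sum_{j\in J_k}u_{j,E-k}\Big\|^2\le kD_*.$$
By Lemma 6, this block has $H$-energy at most $CE\Lambda D_*(k/E)^{1/(1+\nu)}$. The remaining visit $j=E$ has energy at most $D_*\le CE\Lambda D_*$. Minkowski's inequality and a geometric sum give $D_T(H)\le CE\Lambda D_*$. ∎

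For the corollary, put $d_t=w_t'-w_t$ and let $f_t'$ be the replaced batch loss. With $\widetilde G_t=\int_0^1\nabla^2f_t'(w_t+\vartheta d_t)\,d\vartheta$, we have exactly
$$nd_{t+1}=(I-\eta\widetilde G_t)\,nd_t-h\,\mathbf 1\{i\in B_t\}\,\zeta_t.$$
Thus $nd_T$ is a sum of visit contributions with $\widetilde G_t$ in place of $G_t$. Their Euclidean single-visit energies sum to at most $Eh^2Z^2$ at every epoch.

Both runs satisfy (4), so every interpolated path $w_t+\vartheta d_t$ does too. Integrating over $\vartheta$ gives (5) for the secant Hessians. The rest of Lemma 6 uses the Hessians only through (5) and the bounds $0\preceq\widetilde G_t, \widetilde H_k\preceq I$, where $\widetilde H_k$ is the secant version of $H_k$. The block argument therefore gives
$$n^2\,d_T^\top\Big(\int_0^1\nabla^2F'(w_T+\vartheta d_T)\,d\vartheta\Big)d_T\le C\Lambda E^2h^2Z^2,$$
which is the claim. ∎

### A.4 Proof of Theorem 2

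We first build a quadratic run that enters a new region near its end. We then place curvature in that region. Define
$$V=\min\{1,R/\tau\},\qquad \Lambda_1=V^{\frac\nu{1+\nu}}\ge1/\tau,\qquad \Lambda_2=\min\{1,\delta\}^{\frac{2\nu}{2+\nu}},$$
so that $\Lambda\le\Lambda_1+\Lambda_2$.

For some $\Lambda'\in\{\Lambda_1,\Lambda_2\}$ with $\Lambda'\ge\Lambda/241$, the run will have two properties.

1. Its losses are quadratic or affine, with Hessians between $0$ and $I/2$. Its batch gradients have norm at most $\sigma/4$, and a minimizer lies within $R/2$ of the start.
2. With $d=10^{-3}(\Lambda')^{1/\nu}$, there are a coordinate $y$ and a time $t_0\ge0$ such that $\eta(T-t_0)\le241/\Lambda'$ and $y_t\le y_T-d$ for all $t\le t_0$.

**Motion from descent.** Suppose $\Lambda_2\le240\Lambda_1$, and take $\Lambda'=\Lambda_1$. Give every example the loss $(y-V\tau/2)^2/(4\tau)$ and start at zero. Each update increases $y$ by between $\eta V/8$ and $\eta V/4$. Choose $T-t_0=\lceil1/(\eta\Lambda_1)\rceil\le T$. Then $y_T-y_{t_0}\ge V/(8\Lambda_1)=\Lambda_1^{1/\nu}/8$, and both properties hold.

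**Motion from a change of order.** Otherwise $m\ge4$ and $\tau>240/\Lambda_2$. Take $\Lambda'=\Lambda_2$ and set
$$k=\lfloor m/4\rfloor\ge m/7,\qquad N=\Big\lceil\frac{240}{h\Lambda_2}\Big\rceil\le E,\qquad \phi=\arcsin\sqrt{\Lambda_2/2},\qquad P=\frac{2d\tan\phi}{\eta k}.$$
Since $\tan\phi\le\sqrt{\Lambda_2}$, we have $P\le0.014\,\delta/h\le\sigma/4$. In coordinates $(y,v)$, form four groups of $k$ batches whose examples have losses
$$\mathsf A=\tfrac14v^2,\qquad \mathsf B=\tfrac14(y\sin\phi-v\cos\phi)^2,\qquad \mathsf U=-Pv,\qquad \mathsf W=Pv.$$
Any remaining examples have zero loss. Start at the origin, which minimizes $F$.

Use the order $\mathsf{ABUW}$ for $E-N$ epochs. Each of these epochs keeps $y=0$ and returns to the origin. Use $\mathsf{AUBW}$ for the last $N$ epochs. The translations $\mathsf U$ and $\mathsf W$ then replace $y$ by $y-2d$ in $\mathsf B$. Each such epoch multiplies $\epsilon=(y-2d,v)$ by
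$$(I-\gamma bb^\top)(I-\gamma e_ve_v^\top),\qquad b=(\sin\phi,-\cos\phi),\qquad \gamma=1-(1-\eta/2)^k\ge h/28.$$
Let $\epsilon'=(I-\gamma e_ve_v^\top)\epsilon$. Since $|\epsilon_1|\sin\phi\le|b^\top\epsilon'|+|\epsilon_2|$, the squared norm decreases in each epoch by at least
$$\gamma\big(\epsilon_2^2+(b^\top\epsilon')^2\big)\ge\tfrac13\gamma\sin^2\phi\,\|\epsilon\|^2.$$
We have $N\gamma\sin^2\phi/3\ge240/168>\ln4$. Thus $\|\epsilon\|$ falls from $2d$ to at most $d$, and $y_T\ge d$. The gradients of $\mathsf A$ and $\mathsf B$ at their updates have norm at most $d$. Both properties hold with $t_0=(E-N)m$.

**Adding terminal curvature.** Continue to write $y_t$ for the run just constructed. Add a coordinate $x$, initially zero, and add $\psi(x+y)$ to every loss. Here $\psi$ vanishes on $(-\infty,y_T-d]$ and
$$\psi''(s)=\lambda\,\chi\Big(\frac{s-y_T}d\Big),\qquad \chi(s)=e^{1-1/(1-s^2)}\,\mathbf 1\{|s|<1\},\qquad \lambda=c_1\Lambda'.$$
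Note that $0\le\psi'\le2\lambda d$. The function $\chi^{1/\beta}$ is bounded and Lipschitz, and $\lambda d^{-\nu}=10^{3\nu}c_1$. Hence the added term satisfies (A3) when $c_1=c_1(\nu)\le10^{-4}$ is small enough. Adding a constant positive-semidefinite Hessian preserves (A3) by concavity, and (A1) also holds.

The path is unchanged through time $t_0$. By nonexpansiveness, it afterwards deviates by at most $\eta(T-t_0)\,2\sqrt2\lambda d\le d/4$. Its batch gradients therefore remain below $\sigma$. The old minimizer, with $y$-coordinate $y^*$, extends to a minimizer by setting $x=y_0-y^*$. This point is within $R$ of the start, so (A2) holds.

The terminal value of $x+y$ is within $d/2$ of $y_T$. With $a=e_x+e_y$, it follows that $H\succeq\frac\lambda2aa^\top$.

Choose $i$ uniformly and let the replacement add the linear function $x$ to its loss. Then $\zeta_t=e_x$. Since $G_te_x=0$ for $t\le t_0$, every $s$ satisfies
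$$\|\Phi_{T,s}e_x-e_x\|\le\eta\sum_t\|G_te_x\|\le241\sqrt2\,c_1\le\tfrac14.$$
Hence $a^\top\Phi_{T,s}e_x\ge1/2$. With $Q=h^2E$, we obtain
$$D_T(H)\ge\lambda EQ/8\ge cE\Lambda Q,\qquad D_*\le Q,\qquad D_T^{\rm diag}(H)\le C\Lambda Q.$$
The last inequality follows by summing Lemma 6 over visit ages.

**Prescribing $r$.** Add a decoupled coordinate $\theta$ with loss $\theta^2/2$, initial value zero and constant replacement forcing. Its single-visit energy at epoch $e$ is proportional to $\sum_{t<em}(1-\eta)^{2t}$, in both the Euclidean and curvature metrics. It is therefore largest at $T$. Scale the forcing so that this value is $Q/(r-1)$. The full problem then satisfies
$$D_*\le\frac{rQ}{r-1}\le\min\{2Q,\ rD_T^{\rm diag}(H)\},\qquad D_T^{\rm diag}(H)\le(C\Lambda+2/r)\,Q.$$
The bound $D_T(H)\ge cE\Lambda Q$ still holds, and both claims follow. ∎

### A.5 Proof of Theorem 4

We weight visits by age, in the manner of Hardy's (1936) proof of Carlson's inequality. Cauchy–Schwarz gives
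$$\Big\|\sum_{j\le e}u_{j,e}\Big\|_{N_e^+}^2\le\mathcal H_E\sum_{j\le e}(e-j+1)\,\|u_{j,e}\|_{N_e^+}^2.$$
For $e<E$, we have $u_{j,e}^\top N_eu_{j,e}=\|u_{j,e}\|^2-\|u_{j,e+1}\|^2$. Summation by parts therefore yields
$$\sum_{e=j}^E(e-j+1)\,u_{j,e}^\top N_eu_{j,e}=\sum_{e=j}^E\|u_{j,e}\|^2.$$
Substitute $N_e^+=N_e+N_e^-$, use $e-j+1\le e$ on the negative part, and take expectations. This proves the first inequality.

For optimality, run full-batch descent on a nonconstant linear scalar loss, so that $\Pi_e=1$. The iterates are distinct, so a smooth replacement loss can prescribe $u_{j,e}=1/(E-j+1)$. Both sides then equal $\mathcal H_E^2$.

For the last claim, fix $e<E$ and a vector $a$. Put $a_t=\Phi_{t,em}a$ and $J=\eta\sum_t\|a_t\|_{G_t}^2$, summing over $em\le t<(e+1)m$. Since $G_t^2\preceq G_t$ and $\eta\le1$, we have $a^\top N_ea\ge J$ and $\|a_t-a\|^2\le hJ$. Consequently,
$$h\|a\|_{\bar G_e}^2=\eta\sum_t\|a\|_{G_t}^2\le2J+2h^2J\le4\,a^\top N_ea.$$
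Thus $N_e\succeq h\bar G_e/4$ and $N_e^-=0$. The first inequality now gives the stated average. ∎
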